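# Minimax estimation of $s$-th order spectra with hyperbolic flat-top lag-windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best possible rate for estimating a spectrum of order $s\ge3$ is determined for classes of causal functions of iid innovations. Mixed differences of the series in at most $m$ innovations are assumed to decay in $L^{2s}$ like the power $-\beta$ of the product of the time gaps involved. We require either $\beta\ge 2s$, or $\beta>1$ and $m\ge 2s-1$. At every frequency the minimax mean square error then has exact order
$$N^{-1+\frac{s-1}{m(2\beta-1)}}\quad(m<s-1),\qquad N^{-1+\frac1{2\beta-1}}(\log N)^{\frac{2\beta(s-2)}{2\beta-1}}\quad(m\ge s-1).$$
It is attained by lag-windows that are flat on a hyperbolic region. The compactly supported flat-top windows of Berg and Politis, with a deterministic bandwidth $M$ satisfying $M^{s-1}=o(N)$, can attain it when $m=1$ and miss it by a power of $N$ when $m\ge2$. A data-dependent window attains the rate in probability, up to a logarithmic factor, without knowledge of $m$ or $\beta$.

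## 1 Introduction

The classical estimators of an $s$-th order spectrum weight the sample cumulants by $\lambda(\boldsymbol\tau/M)$, the dilation of a fixed lag-window [3, 13]. Berg and Politis [1], extending [15], take $\lambda$ to be constant near the origin. Suppose the cumulant function satisfies $\sum\|\boldsymbol\tau\|^k|C(\boldsymbol\tau)|<\infty$ for some $k\ge1$ and the variance is $O(M^{s-1}/N)$. Their estimator then has mean square error (MSE) $O(N^{-2k/(2k+s-1)})$. The order of the window no longer limits this rate, but the dimension $s-1$ still does.

We show that the cost of dimension depends on how smoothly the series responds to its innovations. Wu's physical dependence measure [19] controls the effect of one innovation at a time. Under that condition alone, with fast enough polynomial decay, dilated flat-top windows cannot be improved. If interactions of up to $m$ innovations are also controlled, the dimension in the minimax rate drops from $s-1$ to $\max\{1,(s-1)/m\}$. Linear processes, smooth transformations of them, and contractive ARCH($\infty$) and bilinear models satisfy the condition for every $m$, given $2s$ moments and coefficients of order $j^{-\beta}$ with $\beta>1$. For these, with $k=\beta-1$, the $s$-th order spectrum can be estimated at the one-dimensional rate $N^{-2k/(2k+1)}$, up to a logarithm.

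For the second-order spectrum of a Gaussian series, minimax lower bounds go back to Samarov [16]. The closest higher-order work we know is that of Tang, Zhang, Han and Wu [17]. They obtain minimax rates in spectral norm for cumulant tensors of iid vectors, and they also apply their taper to the bispectrum. Their decay condition and taper depend on the diameter of the set of indices, so the geometry is that of [1].

Several of our tools are borrowed. Hyperbolic crosses are standard for mixed smoothness [7], and reshaping the cross to remove logarithms is familiar from sparse grids [4]. Decay of cumulants along spanning trees originates in statistical mechanics [8]; see also [9]. Duerinckx [6] bounds cumulants by iterated differences. Our Lemma 1 is a bound of that kind, proved by conditioning as in [2, 10]. Lemma 3 is the Wick product argument of Lukkarinen, Marcozzi and Nota [14]. The main new steps are the bias bound when there are too few differences to span a tree (Lemmas 2 and 4), and the matching lower bounds.

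Section 2 gives the minimax rate and the rate of dilated windows. Section 3 selects the window from the data. Section 4 treats the bispectrum and some standard models. All proofs are in the appendix.

## 2 Asymptotic performance of a hyperbolic flat-top window

Fix $s\ge3$ and put $n=s-1$. We observe $X_1,\dots,X_N$ from a real series $X_t=g(\epsilon_t,\epsilon_{t-1},\dots)$, where the $\epsilon_j$ are iid. The function $g$, the law of $\epsilon_0$ and the mean are unknown. With the convention $\tau_s=0$, write
$$C(\boldsymbol\tau)=\operatorname{cum}(X_{\tau_1},\dots,X_{\tau_s}),\qquad f(\boldsymbol\omega)=\frac1{(2\pi)^n}\sum_{\boldsymbol\tau\in\mathbb Z^n}C(\boldsymbol\tau)e^{-\mathrm i\boldsymbol\tau\cdot\boldsymbol\omega}.$$

Let $E_j$ denote integration over $\epsilon_j$, and put $\partial_A=\prod_{j\in A}(\mathrm{Id}-E_j)$. For a finite nonempty $U\subset\mathbb Z$, let $\Pi(U)$ be the product of the distances between consecutive elements, with $\Pi(U)=1$ for a singleton. For an integer $m\ge1$ and $K>0$, the class $\mathcal P_m=\mathcal P_m(\beta,K)$ consists of the series satisfying
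$$\|\partial_AX_0\|_{2s}\le K\,\Pi(A\cup\{0\})^{-\beta}\qquad\text{for all }A\subset\mathbb Z\text{ with }0\le|A|\le m.\tag{1}$$
For $m=1$ this is, up to a factor 2, polynomial decay of the physical dependence measure. Throughout we assume
$$\beta\ge2s,\qquad\text{or}\qquad\beta>1\ \text{ and }\ m\ge2s-1.\tag{2}$$
The appendix shows that $C$ is then absolutely summable. No separate variance assumption is needed.

Let $\mathcal I_{\boldsymbol\tau}$ be the set of $t$ for which all $t+\tau_l$ lie in $[1,N]$. Let $\widehat C(\boldsymbol\tau)$ be the joint cumulant of the empirical distribution of the vectors $(X_{t+\tau_1},\dots,X_{t+\tau_s})$, $t\in\mathcal I_{\boldsymbol\tau}$, and zero if $\mathcal I_{\boldsymbol\tau}$ is empty. This differs from the sample cumulants of [1] in its treatment of the ends of the sample, and all our results refer to this version. A lag-window estimator is
$$\hat f(\boldsymbol\omega)=\frac1{(2\pi)^n}\sum_{\boldsymbol\tau}\lambda_M(\boldsymbol\tau)\widehat C(\boldsymbol\tau)e^{-\mathrm i\boldsymbol\tau\cdot\boldsymbol\omega}.\tag{3}$$

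Given times $t_1,\dots,t_r$, sort them, take the $r-1$ spacings, and replace zero spacings by 1. We call the resulting numbers the *gaps* and list them as $G_1\ge\dots\ge G_{r-1}$. The gaps of $\boldsymbol\tau$ are those of $\tau_1,\dots,\tau_s$. In place of $\|\boldsymbol\tau\|$ we use a weighted geometric mean of the gaps:
$$\nu_m(\boldsymbol\tau)=\begin{cases}G_1,&m=1,\\ \big(G_1\cdots G_m\,G_{m+1}^{1/2}\big)^{1/(m+1/2)},&1<m<n,\\ (G_1\cdots G_n)^{1/n},&m\ge n.\end{cases}$$
A *hyperbolic flat-top window* is a set of weights such that, for a fixed $b\in(0,1]$,

- (i) $\lambda_M(\boldsymbol\tau)=1$ when $\nu_m(\boldsymbol\tau)\le bM$;
- (ii) $|\lambda_M(\boldsymbol\tau)|\le1$ for all $\boldsymbol\tau$;
- (iii) $\lambda_M(\boldsymbol\tau)=0$ when $\nu_m(\boldsymbol\tau)>M/b$.

Define the bandwidth $M_N$ and the rate $r_N$ by
$$\begin{aligned}M_N&=N^{\frac1{m(2\beta-1)}},& r_N&=N^{-1+\frac{s-1}{m(2\beta-1)}}&&(m<n),\\ M_N&=\big(N\log^{n-1}N\big)^{\frac1{n(2\beta-1)}},& r_N&=N^{-1+\frac1{2\beta-1}}(\log N)^{\frac{2\beta(s-2)}{2\beta-1}}&&(m\ge n).\end{aligned}$$
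The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $s,m,\beta,K$ and the window shape, and not on $\boldsymbol\omega$. Statements involving $N$ are for all large $N$.

**Theorem 1.** *Assume (2), and let $\boldsymbol\omega\in[-\pi,\pi]^n$.*

*(i) The estimator (3), with a hyperbolic flat-top window and $M=M_N$, satisfies*
$$\sup_{\mathcal P_m}E|\hat f(\boldsymbol\omega)-f(\boldsymbol\omega)|^2\lesssim r_N.$$

*(ii) Every measurable function $T$ of $X_1,\dots,X_N$ satisfies*
$$\sup_{\mathcal P_m}E|T-f(\boldsymbol\omega)|^2\gtrsim r_N.$$

**Remark 1.** The lower bound explains the dimension $n/m$. For $m<n$, condition (1) allows a Volterra term of degree $n$, spread evenly over lags up to $M$, to have size $M^{-m(\beta-1/2)}$. Such a term cannot be reliably detected once its size is $N^{-1/2}$. Yet it moves $f(\boldsymbol\omega)$ by $M^{n/2}$ times that size.

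The next theorem shows that the change of shape is necessary. Let $\mathcal L$ be the set of linear processes $X_t=\sum_{j\ge0}\psi_j\epsilon_{t-j}$ in $\mathcal P_1$. Their mixed differences of order two or more vanish, so $\mathcal L\subset\mathcal P_m$ for every $m$.

**Theorem 2.** *Let $\beta>1$. Let $\lambda:\mathbb R^n\to[-1,1]$ have compact support and equal 1 near the origin. Take $\lambda_M(\boldsymbol\tau)=\lambda(\boldsymbol\tau/M)$ in (3), with a deterministic $M\ge1$ such that $M^{s-1}=o(N)$. Then, for every $\boldsymbol\omega$,*
$$\sup_{\mathcal L}E|\hat f(\boldsymbol\omega)-f(\boldsymbol\omega)|^2\asymp M^{2-2\beta}+\frac{M^{s-1}}N.$$
*The best such bandwidth therefore gives exactly the order $N^{-2k/(2k+s-1)}$, where $k=\beta-1$.*

**Remark 2.** Since $G_1\asymp\max(1,\|\boldsymbol\tau\|)$, the windows of Theorem 2 satisfy (i)–(iii) with $m=1$. They are thus rate-optimal on $\mathcal P_1$ when $\beta\ge2s$. For $m\ge2$, under (2), they lose a power of $N$. Indeed, their risk is at least of order $N^{-1+n/(2\beta+n-2)}$, and $2\beta+n-2<\min(m,n)(2\beta-1)$.

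## 3 A Window Selection Procedure

The window of Theorem 1 depends on $m$ and $\beta$. Its shape and size can both be chosen by hard thresholding, in the spirit of [5]. For $c\le n$ and powers of two $h_1\ge\dots\ge h_c\ge1$, let
$$Q(h_1,\dots,h_c)=\{\boldsymbol\tau:\ h_k\le G_k(\boldsymbol\tau)<2h_k\text{ for }k=1,\dots,c\}.$$
For each $c$ these sets partition $\mathbb Z^n$.

> **Window Selection Algorithm.** For each $\mathbf h=(h_1,\dots,h_n)$ with $v(\mathbf h)=h_1\cdots h_n\le N/(4s)$, compute
> $$\hat f_{\mathbf h}=\frac1{(2\pi)^n}\sum_{\boldsymbol\tau\in Q(\mathbf h)}\widehat C(\boldsymbol\tau)e^{-\mathrm i\boldsymbol\tau\cdot\boldsymbol\omega},\qquad z_{\mathbf h}=\sqrt{\frac{v(\mathbf h)\log^sN}N}.$$
> Let $\check f(\boldsymbol\omega)$ be the sum of those $\hat f_{\mathbf h}$ with $|\hat f_{\mathbf h}|>z_{\mathbf h}$.

**Theorem 3.** *Assume (2). Uniformly over $\mathcal P_m$, and for each $\boldsymbol\omega$, with probability $1-O(1/\log N)$,*
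$$|\check f(\boldsymbol\omega)-f(\boldsymbol\omega)|^2\lesssim(\log N)^{2s-1}r_N.$$

## 4 Bispectrum and Standard Models

The gaps are unchanged when the times are permuted or translated. Any function of $\nu_m$ therefore has all the symmetries of the cumulant, and no symmetrization is needed.

For the bispectrum with $m\ge2$, the flat region in the sector $0\le\tau_2\le\tau_1$ is
$$\max(1,\tau_2)\max(1,\tau_1-\tau_2)\le b^2M^2.$$
The hexagon and ellipse of [1] are thus replaced by a six-pointed star. Its arms follow the lines $\tau_1=0$, $\tau_2=0$ and $\tau_1=\tau_2$. These are the boundary lags that the practical bandwidth algorithm of [1] leaves out, apart from $(1,0)$.

**Proposition 1.** *Let $\beta>1$ and $m\ge1$. Each of the following series lies in $\mathcal P_m(\beta,K)$ for some $K$.*

*(i) $X_t=\varphi\big(\sum_{j\ge0}\psi_j\epsilon_{t-j}\big)$, where $\epsilon_0\in L^{2s}$, $\psi_j=O(j^{-\beta})$, and $\varphi$ has bounded continuous derivatives of orders $1,\dots,m$.*

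*(ii) The stationary solution, obtained by iteration, of*
$$X_t=a_0(\epsilon_t)+\sum_{j\ge1}a_j(\epsilon_t)X_{t-j},$$
*where the norms $\alpha_j=\|a_j(\epsilon_0)\|_{2s}$ are finite, $\alpha_j=O(j^{-\beta})$, and $\sum_{j\ge1}\alpha_j<1$.*

Subject to its contraction condition, part (ii) covers AR($\infty$), squared ARCH($\infty$), and the bilinear models of [11].

For example, take $\beta=2$. On $\mathcal L$, the dilated windows of Theorem 2 give at best $N^{-1/2}$ for the bispectrum and $N^{-2/5}$ for the trispectrum. Hyperbolic windows give $N^{-2/3}(\log N)^{4(s-2)/3}$, both on $\mathcal L$ and for the models of Proposition 1 with $m=2s-1$.

## 5 Conclusions

Under (1) and (2), a flat-top window of the right shape attains the minimax rate, including its logarithmic factor. Ordinary dilation gives the right shape when only single innovations are controlled. Each further order of interaction lowers the effective dimension, until it reaches one at $m=s-1$. We do not claim that the thresholds in (2), or the logarithm in Theorem 3, are the best possible.

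## A Technical proofs

Put $\gamma=\beta-\frac12$ and $\mathcal F_j=\sigma(\epsilon_l:l\le j)$, and write $\partial_j=\partial_{\{j\}}$. We first record four inequalities.

The path through consecutive points of $U$ is a minimum spanning tree for every increasing function of edge length, in particular for the logarithm. Hence
$$\Pi(U\cup V)\le\Pi(U)\Pi(V)\qquad\text{if }U\cap V\ne\emptyset.\tag{4}$$
In particular, $\Pi(A\cup\{0\})\le\prod_{j\in A\setminus\{0\}}|j|$. Since $xy\ge\frac12\min(x,y)(x+y)$, we also have
$$\Pi(U\cup\{j\})\ge\tfrac12\operatorname{dist}(j,U)\,\Pi(U).\tag{5}$$

Let $T_j$ interchange $\epsilon_j$ with an independent copy $\epsilon_j'$. Put $T_A=\prod_{j\in A}T_j$ and $D_A=\prod_{j\in A}(\mathrm{Id}-T_j)$. For a function $F$ of the $\epsilon$'s, we have $\partial_AF=E(D_AF\mid\epsilon)$ and $D_AF=D_A\partial_AF$. Thus $\|\partial_AF\|_q\le\|D_AF\|_q\le2^{|A|}\|\partial_AF\|_q$. The identity $D_A(FF')=\sum_{B\subset A}D_BF\cdot T_BD_{A\setminus B}F'$ now gives
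$$\|\partial_A(FF')\|_q\le2^{|A|}\sum_{B\subset A}\|\partial_BF\|_{q_1}\|\partial_{A\setminus B}F'\|_{q_2},\qquad\frac1q=\frac1{q_1}+\frac1{q_2}\le1.\tag{6}$$

For $I\subset\mathbb Z$, let $E_I$ integrate out $(\epsilon_j)_{j\in I}$, and put $\Delta_I=\mathrm{Id}-E_I$. All these operators commute. If $I=\{j_1,j_2,\dots\}$, then $\Delta_IF=\sum_kE_{\{j_1,\dots,j_{k-1}\}}\partial_{j_k}F$ is a sum of reverse martingale differences. The inequalities of Burkholder and Minkowski give
$$\|\Delta_IF\|_q^2\lesssim\sum_{j\in I}\|\partial_jF\|_q^2,\qquad2\le q\le2s.\tag{7}$$

Say that $Y$ is *located at $t$* if it is $\mathcal F_t$-measurable and $\|\partial_AY\|_{2s}\lesssim\Pi(A\cup\{t\})^{-\beta}$ for all $|A|\le m$. The variable $X_t$ is located at $t$, and the operators $E_I$ and $\Delta_I$ preserve this property.

**Lemma 1.** *Let $Y_i$ be located at $t_i$ for $i=1,\dots,r$, where $2\le r\le\min(m+1,2s)$. Then*
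$$|\operatorname{cum}(Y_1,\dots,Y_r)|\lesssim(G_1\cdots G_{r-1})^{-\beta}.$$

**Proof of Lemma 1.** For nonempty $S\subset\{1,\dots,r\}$, put $t_S=\{t_i:i\in S\}$. Let $\kappa_j(S)$ be the joint cumulant of $(Y_i)_{i\in S}$ conditional on $\mathcal F_j$. We show by induction on $|S|$ that, uniformly in $j$,
$$\|\partial_A\kappa_j(S)\|_{2s/|S|}\lesssim\Pi(t_S\cup A)^{-\beta}\qquad\text{if }|A|+|S|\le m+1.\tag{8}$$
For $|S|=1$ this holds because conditional expectation given $\mathcal F_j$ is a contraction that commutes with $\partial_A$.

For $|S|\ge2$, the law of total cumulance [2] gives
$$\kappa_{j-1}(S)=E_j\kappa_j(S)+Z_j,\qquad Z_j=\sum_{\pi}\operatorname{cum}_j\big(\partial_j\kappa_j(B):B\in\pi\big).$$
Here $\pi$ runs over the partitions of $S$ with at least two blocks, and $\operatorname{cum}_j$ is the cumulant with respect to $\epsilon_j$ alone. We could insert $\partial_j$ because centering does not change a cumulant of order at least two. Since $\kappa_j(S)=0$ for $j\ge\max t_S$, it follows that
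$$\kappa_l(S)=\sum_{j>l}E(Z_j\mid\mathcal F_l).$$

Write each $\operatorname{cum}_j$ as a polynomial in $E_j$-moments and apply (6). This gives
$$\|\partial_AZ_j\|_{2s/|S|}\lesssim\sum_\pi\sum_{(A_B)}\prod_{B\in\pi}\|\partial_{A_B\cup\{j\}}\kappa_j(B)\|_{2s/|B|},$$
where $(A_B)$ runs over the ways of distributing $A$ among the blocks. As $|B|<|S|$, the induction hypothesis applies to every factor. The sets $t_B\cup A_B\cup\{j\}$ share the point $j$, so by (4) each product is $\lesssim\Pi(t_S\cup A\cup\{j\})^{-\beta}$. Summing over $j$, using (5) and $\beta>1$, proves (8).

Finally take $A=\emptyset$ and $S=\{1,\dots,r\}$, and let $j\to-\infty$. The conditional moments converge to the unconditional ones, and the lemma follows. ∎

The next lemma replaces Lemma 1 when $m<r-1$. Given times $t_1,\dots,t_r$ and integers $L_1\ge\dots\ge L_c\ge1$, a *system of corridors* consists of $c$ disjoint intervals of $\mathbb Z$ with the following properties:

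- the $k$-th corridor is divided into $2c$ consecutive intervals of $L_k$ integers each;
- no $t_i$ lies in a corridor;
- the complement of the corridors has $c+1$ components, each containing some $t_i$.

The $2c^2$ small intervals and the $c+1$ components are called *cells*. For a set $\mathcal B$ of cells, put
$$Y^{\mathcal B}=\prod_{I\in\mathcal B}\Delta_I\prod_{I\notin\mathcal B}E_I\,Y.$$
This is the Hoeffding decomposition over cells. We have $Y=\sum_{\mathcal B}Y^{\mathcal B}$, and $Y^{\mathcal B}$ depends only on the innovations in the cells of $\mathcal B$.

**Lemma 2.** *Let $Y_i$ be located at $t_i$ for $i=1,\dots,r$, where $2\le r\le2s$, and fix a system of corridors. For each choice of $\mathcal B_1,\dots,\mathcal B_r$, either $\operatorname{cum}(Y_1^{\mathcal B_1},\dots,Y_r^{\mathcal B_r})=0$, or there are $i_1,\dots,i_c\in\{1,\dots,r\}$ such that*
$$\|Y_i^{\mathcal B_i}\|_{2s}\lesssim\prod_{k\in\mathcal K}L_k^{-\gamma}\qquad\text{whenever }\mathcal K\subset\{k:i_k=i\}\text{ and }|\mathcal K|\le m.\tag{9}$$
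*The alternative and the indices $i_k$ can be chosen to depend only on the cells, the sets $\mathcal B_i$, and which cell contains each $t_i$.*

**Proof of Lemma 2.** We successively choose indices $i_k$ and *marked* cells $I_k\in\mathcal B_{i_k}$. We require $I_k$ to be at distance at least $L_k$ from the cell containing $t_{i_k}$, and from each $I_l$ with $l<k$ and $i_l=i_k$.

Suppose $k-1<c$ cells have been marked. Each corridor contains $c$ disjoint pairs of adjacent cells, so it contains a pair with both cells unmarked. In each of the first $k$ corridors, cut $\mathbb Z$ between the two cells of such a pair. This gives $k+1$ segments, each containing some $t_i$.

For each $l<k$, join the segment of $t_{i_l}$ to the segment of $I_l$. These $k-1$ edges cannot connect $k+1$ segments. We can therefore color the segments with two colors, using both, so that $t_{i_l}$ and $I_l$ have the same color for every $l<k$.

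Suppose that, for every $i$, all cells of $\mathcal B_i$ have the color of $t_i$. Then the variables $Y_i^{\mathcal B_i}$ split into two nonempty independent groups, and the cumulant vanishes.

Otherwise choose $i_k$ and $I_k\in\mathcal B_{i_k}$ such that $I_k$ and $t_{i_k}$ have different colors. A cut separates $I_k$ from the cell of $t_{i_k}$, and likewise from each earlier $I_l$ with $i_l=i_k$. None of the latter cells touches a cut. So in each case a whole cell of one of the first $k$ corridors lies in between, and it has at least $L_k$ integers. This completes the choice.

If all $c$ choices succeed, repeated use of (7) gives
$$\|Y_i^{\mathcal B_i}\|_{2s}^2\lesssim\Big\|\prod_{k\in\mathcal K}\Delta_{I_k}Y_i\Big\|_{2s}^2\lesssim\sum_{j_k\in I_k,\ k\in\mathcal K}\Pi\big(\{t_i\}\cup\{j_k:k\in\mathcal K\}\big)^{-2\beta}.$$
Sum over the $j_k$ in decreasing order of $k$. Each $j_k$ is at distance at least $L_k$ from the points that remain. By (5) it contributes a factor $\lesssim\sum_{d\ge L_k}d^{-2\beta}\lesssim L_k^{-2\gamma}$. ∎

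As a first consequence, if $Y_i$ is located at $t_i$ and $2\le r\le 2s$, then
$$|\operatorname{cum}(Y_1,\dots,Y_r)|\lesssim(G_1\cdots G_a)^{-\gamma}\qquad\text{for }a\le\min(m,r-1).\tag{10}$$
To see this, place a corridor with $L_k\asymp G_k$ in each of the $a$ largest gaps that has length at least $4s$. Expand the cumulant multilinearly, and apply (9) and Hölder's inequality. The omitted gaps change only the constant. If there are no corridors, Hölder's inequality alone suffices.

The Wick product $:\!Y_1\cdots Y_r\!:$ is the coefficient of $z_1\cdots z_r$ in the formal series $e^{z\cdot Y}/Ee^{z\cdot Y}$.

**Lemma 3.** *Assume (2). Let $r\le s$, and for $l=1,\dots,r$ let $Y_{l,t}$ be located at $t$, uniformly as $t$ ranges over a set $J_l\subset\mathbb Z$. For $\mathbf t\in J_1\times\dots\times J_r$ put $W_{\mathbf t}=\;:\!Y_{1,t_1}\cdots Y_{r,t_r}\!:$. Then, for finitely supported $(a_{\mathbf t})$ and $F\in L^2$,*
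$$\Big\|\sum_{\mathbf t}a_{\mathbf t}W_{\mathbf t}\Big\|_2^2\lesssim\sum_{\mathbf t}|a_{\mathbf t}|^2,\qquad\sum_{\mathbf t}|\operatorname{cum}(F,Y_{1,t_1},\dots,Y_{r,t_r})|^2\lesssim\|F\|_2^2.$$

**Proof of Lemma 3.** We use two standard identities [14, (4.3) and (4.6)]. First, $EFW_{\mathbf t}=\operatorname{cum}(F,Y_{1,t_1},\dots,Y_{r,t_r})$. Second, $EW_{\mathbf t}W_{\mathbf t'}$ is a sum of products of joint cumulants. The sum is over those partitions of the $2r$ variables in which every block contains a variable from each of the two products.

Joint cumulants of at most $2s$ located variables have a majorant that is summable over all times but one. If $\beta\ge2s$, this follows from (10) with $a=1$, since $\gamma>2s-1$. If $m\ge2s-1$, it follows from Lemma 1. Every block contains a time from $\mathbf t$, so $\sup_{\mathbf t}\sum_{\mathbf t'}|EW_{\mathbf t}W_{\mathbf t'}|\lesssim1$. Schur's test gives the first inequality, and the second is its dual. ∎

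**Lemma 4.** *Assume (2) and $m<n$. Put $c=1$ if $m=1$, and $c=m+1$ otherwise. Let $Q=Q(h_1,\dots,h_c)$, $P=h_1\cdots h_m$ and $\ell=h_c$. Then*
$$|Q|\lesssim P\ell^{n-m},\qquad\sum_{\boldsymbol\tau\in Q}|C(\boldsymbol\tau)|\lesssim P^{1-\gamma}\ell^{n/2-m}.$$

**Proof of Lemma 4.** Here (2) forces $\beta\ge2s$. A lag is determined by the order of its times and by their spacings. On $Q$ we have $G_k<2h_k$ for $k\le m$ and $G_k<2\ell$ for $k>m$. This gives the bound on $|Q|$. By the Cauchy–Schwarz inequality it remains to prove
$$\sum_{\boldsymbol\tau\in Q}C(\boldsymbol\tau)^2\lesssim P^{1-2\gamma}\ell^{-m}.\tag{11}$$
If $\ell<4s$, this follows from (10) with $a=m$. So assume $\ell\ge4s$.

Partition $\mathbb Z$ into blocks of $\ell/4$ integers, and call a product of $s$ blocks a cube. Consider
$$\widetilde Q=\{(u+\tau_1,\dots,u+\tau_s):\boldsymbol\tau\in Q,\ 1\le u\le\ell\}.$$
Across the $k$-th largest gap, the block index changes by $O(h_k/\ell)$ if $k\le m$, and by $O(1)$ otherwise. Hence $\widetilde Q$ meets $O(P/\ell^m)$ cubes. Each lag in $Q$ is represented $\ell$ times in $\widetilde Q$. So (11) follows once we show, for each such cube $J=J_1\times\dots\times J_s$, that
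$$\sum_{\mathbf t\in J}\operatorname{cum}(X_{t_1},\dots,X_{t_s})^2\lesssim\ell P^{-2\gamma}.\tag{12}$$

Take a point of $J\cap\widetilde Q$. For $k\le c$, its $k$-th largest gap contains at least $h_k/2$ consecutive integers outside all the $J_i$. Place a corridor there, with $L_k=\lfloor h_k/(4c)\rfloor\asymp h_k$. This one system serves every $\mathbf t\in J$, and each $J_i$ lies in a single cell.

Expand the cumulant over the boundedly many choices of $\mathcal B_1,\dots,\mathcal B_s$. By Lemma 2, each term either vanishes throughout $J$, or has indices $i_1,\dots,i_c$ that do not depend on $\mathbf t$. There are two cases.

*All the $i_k$ equal one index $i$.* By (9) with $\mathcal K=\{1,\dots,m\}$, we have $\|X_{t_i}^{\mathcal B_i}\|_2\lesssim P^{-\gamma}$. Fix $t_i$ and apply the second inequality of Lemma 3, with $F=X_{t_i}^{\mathcal B_i}$, to the families $(X_t^{\mathcal B_l})_{t\in J_l}$, $l\ne i$. The sum of squares over the other $n$ times is $\lesssim P^{-2\gamma}$. Summing over $t_i\in J_i$ gives $\ell P^{-2\gamma}$.

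*The $i_k$ are not all equal.* Then $c=m+1$, and no index occurs more than $m$ times. All $m+1$ factors in (9) are therefore available. By Hölder's inequality the term is $\lesssim(P\ell)^{-\gamma}$. Its sum of squares over $J$ is $\lesssim\ell^{s-2\gamma}P^{-2\gamma}\le\ell P^{-2\gamma}$.

This proves (12). ∎

**Lemma 5.** *Assume (2). For $x\ge2$,*
$$\begin{aligned}\#\{\nu_m\le x\}&\lesssim x^n,&\sum_{\nu_m(\boldsymbol\tau)>x}|C(\boldsymbol\tau)|&\lesssim x^{n/2-m\gamma}&&(m<n),\\ \#\{\nu_m\le x\}&\lesssim x^n\log^{n-1}x,&\sum_{\nu_m(\boldsymbol\tau)>x}|C(\boldsymbol\tau)|&\lesssim x^{n(1-\beta)}\log^{n-1}x&&(m\ge n).\end{aligned}$$

**Proof of Lemma 5.** Let $m\ge n$. For $R\ge2$, the number of $n$-tuples of positive integers with product at most $R$ is $\asymp R\log^{n-1}R$. Boundedly many lags have any given gaps, so the count follows. The tail bound follows from Lemma 1 by summing over dyadic ranges of $G_1\cdots G_n$.

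Let $m<n$, and use the notation of Lemma 4. Write $P=\ell^m\rho$, where $\rho\ge1$ is a power of two, and put $w=\ell\rho^{1/(m+1/2)}$. Then $w\le\nu_m<2w$ on $Q$. At most $(1+\log_2\rho)^m$ sets $Q$ have given values of $\ell$ and $\rho$. In these variables Lemma 4 reads
$$|Q|\lesssim w^n\rho^{\,1-\frac{2n}{2m+1}},\qquad\sum_Q|C|\lesssim w^{n/2-m\gamma}\rho^{\frac{2m+1-n-\gamma}{2m+1}}.$$
Both exponents of $\rho$ are negative, and so is $n/2-m\gamma$, because $m\le n-1$ and $\gamma>n$. For fixed $\rho$, the values of $w$ form a geometric progression with ratio 2. Sum the first bound over $w\le x$ and the second over $w>x/2$, and then sum over $\rho$. ∎

Call $\max_l\tau_l-\min_l\tau_l$, with $l$ running from 1 to $s$, the *span* of $\boldsymbol\tau$.

**Lemma 6.** *Assume (2). Let $\Lambda$ be a set of $O(N)$ lags, each of span at most $N/2$, and let $|a(\boldsymbol\tau)|\le1$. Then*
$$\sum_{\boldsymbol\tau\in\Lambda}a(\boldsymbol\tau)\big(\widehat C(\boldsymbol\tau)-C(\boldsymbol\tau)\big)=\sum_{\boldsymbol\tau\in\Lambda}\frac{a(\boldsymbol\tau)}{|\mathcal I_{\boldsymbol\tau}|}\sum_{t\in\mathcal I_{\boldsymbol\tau}}:\!X_{t+\tau_1}\cdots X_{t+\tau_s}\!:\;+\;\xi,\tag{13}$$
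*where $\|\xi\|_2\lesssim|\Lambda|/N$. The left side has $L^2$ norm $\lesssim(|\Lambda|/N)^{1/2}$.*

**Proof of Lemma 6.** Fix $\boldsymbol\tau$, and note that $|\mathcal I_{\boldsymbol\tau}|\ge N/2$. For nonempty $B\subset\{1,\dots,s\}$, let $\hat\mu_B$ be the average of $\prod_{l\in B}X_{t+\tau_l}$ over $t\in\mathcal I_{\boldsymbol\tau}$, and let $\mu_B=E\hat\mu_B$. By (6),
$$x_j:=\|\partial_j\hat\mu_B\|_{2s/|B|}\lesssim\frac1N\sum_{t\in\mathcal I_{\boldsymbol\tau}}\sum_{l\in B}\max(1,|t+\tau_l-j|)^{-\beta}.$$
Thus $\sup_jx_j\lesssim1/N$ and $\sum_jx_j\lesssim1$. By (7), $\|\hat\mu_B-\mu_B\|_{2s/|B|}\lesssim N^{-1/2}$.

Expand $\widehat C(\boldsymbol\tau)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\hat\mu_B$ in the differences $\hat\mu_B-\mu_B$. The blocks of a partition are disjoint. By Hölder's inequality, each term containing two or more differences therefore has $L^2$ norm $O(1/N)$. These terms make up $\xi$.

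The cumulant is the coefficient of $z_1\cdots z_s$ in $\log\phi(z)$, where $\phi$ is the formal moment generating function. The linear part of the expansion is therefore the same coefficient of $(\hat\phi-\phi)/\phi$, where $\hat\phi$ is the empirical version. This is the average of the Wick products, which proves (13).

Distinct pairs $(t,\boldsymbol\tau)$ give distinct vectors of times. By Lemma 3, the first term on the right of (13) has squared norm $\lesssim\sum_{\Lambda}|\mathcal I_{\boldsymbol\tau}|^{-1}\lesssim|\Lambda|/N$. ∎

**Proof of Theorem 1.** Write $M=M_N$. By (2), $r_N\to0$ and $M^n=o(N)$.

*Proof of (i).* Let $\Lambda=\{\nu_m\le M/b\}$. Lemma 5 gives $|\Lambda|\lesssim Nr_N$. Since $G_1\le\nu_m^n$, every lag in $\Lambda$ has span $o(N)$. By Lemmas 6 and 5,
$$\|\hat f(\boldsymbol\omega)-f(\boldsymbol\omega)\|_2\lesssim\Big(\frac{|\Lambda|}N\Big)^{1/2}+\sum_{\nu_m(\boldsymbol\tau)>bM}|C(\boldsymbol\tau)|\lesssim r_N^{1/2}.$$

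*Proof of (ii).* Put $\omega_s=-\omega_1-\dots-\omega_n$, so that $\boldsymbol\tau\cdot\boldsymbol\omega=\sum_{l\le s}t_l\omega_l$ whenever $\tau_l=t_l-t_s$. Let $y_1<y_2<\cdots$ be the positive integers $y$ for which every $y\omega_l$, $l\le s$, is within $1/s$ of $2\pi\mathbb Z$.

Divide the $s$-dimensional torus into $q_0=\lceil2\pi s\rceil^s$ boxes of side at most $1/s$. Some box contains $k+1$ of the points $j(\omega_1,\dots,\omega_s)$, $0\le j\le q_0k$. Taking differences shows that
$$k\le y_k\le q_0k.\tag{14}$$
Since $\cos1>\frac12$, we also have
$$\operatorname{Re}e^{-\mathrm i\sum_lt_l\omega_l}\ge\tfrac12\qquad\text{if every }t_l\in\{0,\pm y_1,\pm y_2,\dots\}.\tag{15}$$

Let $\mathcal J$ be the family of sets $\{y_{k_1},\dots,y_{k_n}\}$ with $k_1<\dots<k_n$ and
$$k_n\le M\quad\text{if }m<n,\qquad k_1\cdots k_n\le M^n\quad\text{if }m\ge n.$$
Tuples with a repeated entry are negligible in either count. Hence $|\mathcal J|\asymp M^n$ in the first case and $|\mathcal J|\asymp M^n\log^{n-1}M$ in the second. In both cases $|\mathcal J|\asymp Nr_N$.

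Take standard normal $\epsilon_j$. We compare the white noise $\sigma\epsilon_t$, for which $f=0$, with
$$X_t=\sigma(\epsilon_t+V_t),\qquad V_t=\theta\sum_{J\in\mathcal J}\prod_{j\in J}\epsilon_{t-j},\qquad\theta=(N|\mathcal J|)^{-1/2}.$$

*Membership in $\mathcal P_m$.* The variable $\partial_AV_0$ is the part of the sum with $J\supset-A$. On Gaussian polynomials of degree at most $n$, the $L^{2s}$ and $L^2$ norms are equivalent [12]. So it suffices to bound the $L^2$ norm when $-A$ is contained in some $J\in\mathcal J$.

If $m<n$ and $|A|=a\le m$, there are $O(M^{n-a})$ such sets $J$. Using $N^{-1/2}=M^{-m\gamma}$ and (14),
$$\|\partial_AV_0\|_2\lesssim M^{-m\gamma-a/2}\le M^{-a\beta}\lesssim\Pi(A\cup\{0\})^{-\beta}.$$
If $m\ge n$, then $\theta\asymp M^{-n\beta}\lesssim\prod_{j\in J}j^{-\beta}$ for each $J\in\mathcal J$, again by (14). Hence
$$\|\partial_AV_0\|_2^2\lesssim\sum_{J\supset-A}\prod_{j\in J}j^{-2\beta}\lesssim\prod_{j\in A}|j|^{-2\beta}\le\Pi(A\cup\{0\})^{-2\beta}.$$
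The term $\epsilon_0$ contributes to $\partial_AX_0$ only when $A\subset\{0\}$. Both series therefore lie in $\mathcal P_m$ for a small $\sigma>0$ that does not depend on $N$ or $\boldsymbol\omega$.

*Separation.* Put $\eta=\theta|\mathcal J|\asymp r_N^{1/2}$, and expand $\sigma^{-s}\operatorname{cum}(X_{t_1},\dots,X_{t_s})$ multilinearly. By the diagram formula [12], a joint cumulant of monomials in the $\epsilon_j$ counts the pairings of their factors that match equal indices and connect all the monomials.

The term with no $V$ vanishes, since $s\ge3$. Consider a term with one $V$, in position $i$ and with set $J$. It equals $\theta$ if the other $n$ times are the elements of $t_i-J$ in some order, and it is zero otherwise. By (15), these terms contribute at least $s!\,\eta/2$ to $(2\pi)^n\sigma^{-s}\operatorname{Re}f(\boldsymbol\omega)$.

Now fix $v\ge2$ positions for $V$ and a set $J$ for each. There are boundedly many connected pairings. Each of them determines all differences between the times, so it contributes at no more than one lag. These terms therefore total $O(\eta^v)$. As $\eta\to0$, we obtain $|f(\boldsymbol\omega)|^2\gtrsim r_N$.

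*Information.* Reveal $(\epsilon_j)_{j\le0}$, which has the same law under both models. Together with $X_1,\dots,X_{t-1}$, it determines $\epsilon_1,\dots,\epsilon_{t-1}$ recursively, and hence $V_t$. The conditional law of $X_t$ is thus $\mathcal N(\sigma V_t,\sigma^2)$, against $\mathcal N(0,\sigma^2)$ for white noise. By the chain rule, the Kullback–Leibler divergence between the laws of the two samples is at most
$$\tfrac12NEV_0^2=\tfrac12N\theta^2|\mathcal J|=\tfrac12.$$
By Pinsker's inequality, their total variation distance is at most $\frac12$. Le Cam's two-point bound [18, Chapter 2] shows that $T$ has MSE at least $|f(\boldsymbol\omega)|^2/16\gtrsim r_N$ under one of the two models. ∎

**Proof of Theorem 2.** Since $\mathcal L\subset\mathcal P_{2s-1}$, Lemmas 1 and 6 apply for every $\beta>1$. Let $f_M$ be (3) with $C$ in place of $\widehat C$. Lemma 6 gives $\|\hat f-f_M\|_2\lesssim(M^n/N)^{1/2}$. The weight differs from 1 only where $G_1\gtrsim M$, so Lemma 1 gives $|f-f_M|\lesssim M^{1-\beta}$. This proves the upper bound.

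Let $\mathcal R$ be the square root of the supremum in the theorem. Choose an integer $H\asymp M$ such that the window vanishes on lags of span at least $H$. Take $\psi_0=1$, take $\psi_j=\delta H^{-\beta}$ for $j\in\{y_H,\dots,y_{2H-1}\}$, and set the other coefficients to zero. Here $0<\delta\le1$. Let $\epsilon_0$ be a small fixed multiple of a centered exponential variable, with $s$-th cumulant $\kappa>0$. By (14), the resulting process lies in $\mathcal L$. With $\tau_l=j_l-j_s$,
$$(2\pi)^n(f-f_M)(\boldsymbol\omega)=\kappa\sum_{j_1,\dots,j_s}\big(1-\lambda(\boldsymbol\tau/M)\big)\prod_{l=1}^s\psi_{j_l}e^{-\mathrm ij_l\omega_l}.$$
Put $\eta=\delta H^{1-\beta}\le\delta$. The term with all $j_l=0$ vanishes. The terms with exactly one nonzero $j_l$ lie outside the window, and by (15) their real parts sum to at least $\kappa s\eta/2$. The rest total $O(\kappa\eta^2)$. For small fixed $\delta$ we conclude that
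$$M^{1-\beta}\lesssim\mathcal R+(M^n/N)^{1/2}.\tag{16}$$
This proves the lower bound when $M$ is below any fixed constant.

For larger $M$, take Gaussian white noise $\sigma\epsilon_t\in\mathcal L$, for which $C=0$, and use (13) with $a(\boldsymbol\tau)=\lambda(\boldsymbol\tau/M)e^{-\mathrm i\boldsymbol\tau\cdot\boldsymbol\omega}$. Wick products belonging to different multisets of times are now orthogonal. Those with distinct times have norm $\sigma^s$.

Choose $b'>0$ such that the window equals 1 on lags of span at most $b'M$. Consider the sets $\{t\}\cup(t-J)$, where $N/2<t\le N$ and $J$ is an $n$-subset of $\{y_k:y_k\le b'M\}$. By (14), there are $\gtrsim NM^n$ such sets once $M$ exceeds a constant. By (15), the total coefficient of each in (13) has real part at least $s!/(2N)$. The first term on the right of (13) thus has norm $\gtrsim(M^n/N)^{1/2}$, while $\|\xi\|_2\lesssim M^n/N$ is of smaller order. Hence $\mathcal R\gtrsim(M^n/N)^{1/2}$, and (16) completes the proof. ∎

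**Proof of Theorem 3.** Choosing the $k$-th spacing in $[h_k,2h_k)$ shows that $|Q(\mathbf h)|\ge v(\mathbf h)$, and counting as in Lemma 4 gives $|Q(\mathbf h)|\lesssim v(\mathbf h)$. The algorithm considers $O(\log^nN)$ sets, and their lags have span at most $2nh_1\le N/2$.

Define $f_{\mathbf h}$ like $\hat f_{\mathbf h}$, with $C$ in place of $\widehat C$. Apply Lemma 6, Chebyshev's inequality and a union bound. With probability $1-O(1/\log N)$, we have $|\hat f_{\mathbf h}-f_{\mathbf h}|\le z_{\mathbf h}/2$ for every $\mathbf h$ considered. On this event each such $\mathbf h$ contributes an error of at most $\frac32\min(|f_{\mathbf h}|,z_{\mathbf h})$, whether it is kept or dropped.

A set $Q(\mathbf h)$ that meets $\{\nu_m\le M_N\}$ is contained in $\{\nu_m\le2M_N\}$. By Lemma 5, these sets have $\sum v(\mathbf h)\lesssim Nr_N=o(N)$, so the algorithm considers all of them. By the Cauchy–Schwarz inequality, their thresholds sum to $O\big((\log N)^{(s+n)/2}r_N^{1/2}\big)$. The other sets, considered or not, contribute at most $\frac32\sum_{\nu_m>M_N}|C|\lesssim r_N^{1/2}$. ∎

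**Proof of Proposition 1.** Only sets $A$ of nonpositive integers matter.

*Proof of (i).* The function $\varphi$ is Lipschitz, so $X_0\in L^{2s}$. For $1\le|A|\le m$,
$$|D_AX_0|\le\|\varphi^{(|A|)}\|_\infty\prod_{j\in A}|\psi_{-j}(\epsilon_j-\epsilon_j')|.$$
The factors are independent, so (1) follows from (4).

*Proof of (ii).* Put $\varrho=\sum_{j\ge1}\alpha_j$. Iteration gives
$$X_0=\sum_{k\ge0}\ \sum_{0=u_0>\dots>u_k}a_{u_0-u_1}(\epsilon_{u_0})\cdots a_{u_{k-1}-u_k}(\epsilon_{u_{k-1}})\,a_0(\epsilon_{u_k}).$$
The factors in each term are independent, so the series converges absolutely in $L^{2s}$. The operator $\partial_A$ annihilates every chain that does not contain $A$. Hence
$$\|\partial_AX_0\|_{2s}\le\frac{2^{|A|}\alpha_0}{1-\varrho}\prod_dw_d,\qquad w_d=\sum_{k\ge1}\ \sum_{\substack{j_1+\dots+j_k=d\\ j_1,\dots,j_k\ge1}}\alpha_{j_1}\cdots\alpha_{j_k},$$
where $d$ runs over the gaps of $A\cup\{0\}$. In each term of $w_d$, some $j_l$ is at least $d/k$. Therefore $w_d=O\big(d^{-\beta}\sum_kk^{\beta+1}\varrho^{k-1}\big)=O(d^{-\beta})$, which gives (1). ∎
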